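\documentclass[aps,prl,reprint,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,bm}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\act}{\bm{a}}
\newcommand{\de}{\mathrm{d}}

\begin{document}

\title{One Likelihood Ratio Proves the Passive Entropy Bound\\ for Steady-State Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A controller that confines a noisy system must keep acquiring information about it.
Leighton \emph{et al.} recently showed that, for additive steady-state control of Markovian dynamics, the transfer entropy rate from state to action is at least the rate at which the uncontrolled dynamics would raise the entropy of the state.
Here we give a simpler proof.
We exhibit a likelihood ratio whose mean is at most one and whose mean logarithm is the difference between the two sides, so that the bound follows from $\ln w\leq w-1$.
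The proof covers drift, diffusion, jumps, and controllers with arbitrary memory, for a time step of any size.
Like the original derivation, it needs the state entropies, and the mutual information between the state and the past actions, to be finite. An example shows that the last condition cannot be dropped.
For state-independent passive updates, each seen by the controller before it acts, we also prove by a reflection symmetry that the time-reversal protocol attains the bound.
\end{abstract}


\maketitle

Feedback can hold a system in a distribution that its own dynamics would destroy, but only by responding to the state of the system. How much information this takes is a basic question in both control theory and statistical physics.

The Data Rate Theorem answers it for the stabilization of linear systems~\cite{tatikonda}, and Kostina and Hassibi bounded the information needed to hold a noisy linear system at a given quadratic cost~\cite{kostina}. Touchette and Lloyd bounded the entropy that one act of feedback can remove~\cite{touchette}, and Cao and Feito treated repeated feedback by conditioning on past actions~\cite{cao}. Recently, Leighton, Betancourt, Emonet, Machta, and Abbott obtained a bound for additive control of general Markovian dynamics: in a steady state, the information rate is at least the passive entropy rate~\cite{leighton}. Their derivation, the only one we know in this generality, expands marginal entropies into conditional entropies and mutual informations and then applies two information inequalities.

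Information thermodynamics offers another method. One compares a process with a normalized backward process and averages the logarithm of the ratio of their probabilities. This gives second laws for feedback~\cite{sagawa,horowitz}, including laws that involve transfer entropy~\cite{ito,hartich}. The closest precedent for our argument is the fluctuation theorem of Ito and Sagawa~\cite{ito}, whose ratio contains the transfer entropy together with initial and final correlations. There the backward dynamics measure heat, but they can also be defined by Bayes' rule, as in the Hatano--Sasa relation~\cite{hatano}, its extension to feedback~\cite{abreu}, and the retrodictive approach of Buscemi and Scarani~\cite{buscemi}.

In this Letter, we use this method to reduce the bound of Ref.~\cite{leighton} to one normalization integral. The key is the time-reversed passive kernel, which Ref.~\cite{leighton} introduces as a control protocol and which we use as a reference against which every controller is compared. We then shorten the proof that this protocol is optimal for state-independent passive dynamics. The bound and the protocol are due to Leighton \emph{et al.}; our contribution is the two proofs.

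\emph{The Passive Entropy Bound.---}
Let the state lie in $\mathbb{R}^d$, a torus, a countable abelian group, or a finite product of these. Densities and entropies $S$ refer to the translation-invariant volume, and integrals over discrete variables are sums. In a step of length $\de t$, the state $\x=\x_t$ receives a passive update $\de\x^p_t$ and a control action $\act=\de\x^c_t$:
\begin{equation}\label{eq:step}
\z=\x+\de\x^p_t,\qquad \x'=\z+\act .
\end{equation}
Write $\rho$ for the density of $\x$ and $\rho_p$ for that of $\z$. Let $c$ be the sequence of all earlier actions, let $c'=(c,\act)$, and let $h$ be the history of states available to the controller.

Two timings occur in Ref.~\cite{leighton}, and we treat them together. In the \emph{simultaneous} timing, in which the bound is stated there, $h=\{\x\}_{-\infty}^t$. In the \emph{alternating} timing, in which it is derived, the controller sees each passive update before responding, and $h=\{\z\}_{-\infty}^t$. For either timing the assumptions are as follows.
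\begin{enumerate}
\item[(i)] The passive dynamics are Markovian: given $(\x,c)$, the law of $\z$ is a kernel $K(\de\z|\x)$.
\item[(ii)] The controller uses only the histories: given $(\x,\z,h,c)$, the action has a law $p(\de\act|h,c)$, which is otherwise arbitrary.
\item[(iii)] The process is in a steady state: $(\x',c')$ has the same law as $(\x,c)$.
\item[(iv)] $S[\x]$, $S[\z]$, and the mutual information $I[\x;c]$ are finite.
\end{enumerate}
The first three describe the model of Ref.~\cite{leighton}. The fourth is implicit in its derivation, which subtracts these quantities from one another.

Under (i)--(iv), the transfer entropy~\cite{schreiber} in one step is at least the passive entropy increase:
\begin{equation}\label{eq:bound}
\Delta I\equiv I[\act;h|c]\;\geq\; S[\z]-S[\x]\equiv\Delta S_p .
\end{equation}
Dividing by $\de t$ and taking the limits that define the two rates gives the main theorem of Ref.~\cite{leighton},
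\begin{equation}\label{eq:rate}
\dot I\;\geq\;\dot S_p\equiv\lim_{\de t\to0}\frac{S[\x_t+\de\x^p_t]-S[\x_t]}{\de t}.
\end{equation}
With the alternating timing, Eq.~\eqref{eq:bound} is also exactly the finite-step inequality derived there, where our $(\x,\z,\x')$ are called $(\y_{t-\de t},\x_t,\y_t)$.

To prove Eq.~\eqref{eq:bound} we may suppose that $\Delta I<\infty$. Consider the ratio
\begin{equation}\label{eq:W}
W=\frac{p(\act|c)}{p(\act|h,c)}\cdot\frac{\rho(\x)}{\rho_p(\z)}\cdot\frac{p(\x'|c')}{p(\x|c)} .
\end{equation}
Our first result, verified in End Matter, is that
\begin{equation}\label{eq:two}
\langle\ln W\rangle=\Delta S_p-\Delta I,\qquad \langle W\rangle\leq1 .
\end{equation}
Since $\ln W\leq W-1$, the bound follows, and it is an equality exactly when $W=1$ almost surely.

The ratio comes from trying to generate a step backward, knowing only $c$. Draw the action from $p(\act|c)$, without looking at the state. Draw the final state from $p(\x'|c')$, and subtract the action to obtain $\z$. Finally, draw $\x$ from the reversed passive kernel $R$, defined as the conditional law of $\x$ given $\z$. When $K$ has a density,
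\begin{equation}\label{eq:R}
R(\x|\z)=\frac{\rho(\x)K(\z|\x)}{\rho_p(\z)} .
\end{equation}
Then $W$ is the probability of the step under this procedure divided by its true probability. The kernel $K$ cancels, which is why the passive dynamics enter the bound only through $\rho_p$.

\emph{Attaining the Bound.---}
The time-reversal protocol of Ref.~\cite{leighton} uses the alternating timing. On seeing $\z$, the controller draws $\x'$ afresh from $R(\cdot|\z)$ and applies $\act=\x'-\z$. This restores the density $\rho$ after every action.

Suppose that the passive updates are independent draws from a fixed law $q$, whatever the state, and that $S[\x]$ and $S[\z]$ are finite. Our second result is that in the steady state of this protocol the negated actions are also independent draws from $q$, and the state just after an action is independent of that action and all earlier ones. Consequently,
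\begin{equation}\label{eq:equality}
\Delta I=\Delta S_p .
\end{equation}

Reference~\cite{leighton} reaches Eq.~\eqref{eq:equality} by splitting the gap in the bound into two conditional mutual informations and computing the relevant conditional laws by induction. The proof in End Matter needs neither step: reading the trajectory backward turns past actions into future passive updates, whose law is known. We borrow this idea from Reich's proof~\cite{reich} of Burke's theorem on the departures from a queue~\cite{burke}. The symmetry it uses is the familiar reversibility of a two-component Gibbs sampler~\cite{liu}.

\emph{Holding a Noisy Bit.---}
As an illustration, take the bit studied in Ref.~\cite{leighton}. It flips passively with probability $\gamma\,\de t$ per step, and is to be held in state $0$ with probability $\rho_0\in(0,1)$. Then $\rho_p(0)=\rho_0+(1-2\rho_0)\gamma\,\de t$, and Eqs.~\eqref{eq:bound} and \eqref{eq:equality} recover the minimum rate found there,
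\begin{equation}
\dot I=\gamma\,(2\rho_0-1)\ln\frac{\rho_0}{1-\rho_0}.
\end{equation}
The second result also describes what an observer of the time-reversal controller would see. Whatever the target $\rho_0$, its flips occur independently with probability $\gamma\,\de t$ per step, just like the noise that they correct.

\emph{Balancing a Noiseless Particle.---}
The condition $I[\x;c]<\infty$ cannot be removed by any proof. Take the unstable passive dynamics $\de x^p_t=x_t\,\de t$ on the line, and the action $a=-x_t\,\de t$. The state never moves, so a standard Gaussian $\rho$ is a steady state. Each action repeats the previous one, which gives $\Delta I=0$, whereas $\Delta S_p=\ln(1+\de t)$. Thus $\dot I=0$ and $\dot S_p=1$. Every assumption holds except the finiteness of $I[x;c]$: the past actions reveal the state exactly, and the controller never needs to look again.

Diffusion excludes this situation. In the simultaneous timing, suppose that the passive update contains an independent, nondegenerate Gaussian term $\bm g$. Then $S[\x'|c']\geq S[\bm g]$, so $I[\x;c]\leq S[\x]-S[\bm g]$ is finite whenever $S[\x]$ is.

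\emph{Discussion.---}
Our proof shares two ingredients with the original: stationarity, and the fact that adding an action preserves volume. The remaining steps of the original are the two entropy expansions, their regrouping into a conditional mutual information, the data-processing inequality, and the passage from the current state to the full history. All of these are replaced by the normalization of one ratio and $\ln w\leq w-1$, so no information inequality is taken as known. The proof also produces the entropy difference in Eq.~\eqref{eq:rate} directly. It therefore needs no argument that the order of the two updates becomes immaterial as $\de t\to0$.

The ratio also controls fluctuations: by Markov's inequality, $\ln W$ exceeds $r>0$ with probability at most $e^{-r}$. Moreover, its normalization does not use stationarity. Away from a steady state, with $\rho$ the current density of $\x$, the same argument gives $\Delta I\geq\Delta S_p+S[\x|c]-S[\x'|c']$ whenever these entropies are finite. This form may be useful for the finite-time control problems raised in Ref.~\cite{leighton}.

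\begin{thebibliography}{99}

\bibitem{tatikonda} S. Tatikonda and S. Mitter, Control under communication constraints, IEEE Trans. Autom. Control \textbf{49}, 1056 (2004).

\bibitem{kostina} V. Kostina and B. Hassibi, Rate-cost tradeoffs in control, IEEE Trans. Autom. Control \textbf{64}, 4525 (2019); arXiv:1612.02126.

\bibitem{touchette} H. Touchette and S. Lloyd, Information-theoretic limits of control, Phys. Rev. Lett. \textbf{84}, 1156 (2000).

\bibitem{cao} F. J. Cao and M. Feito, Thermodynamics of feedback controlled systems, Phys. Rev. E \textbf{79}, 041118 (2009).

\bibitem{leighton} M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta, and M. C. Abbott, Passive entropy rate bounds the information required for feedback control, arXiv:2607.16639 (2026).

\bibitem{sagawa} T. Sagawa and M. Ueda, Generalized Jarzynski equality under nonequilibrium feedback control, Phys. Rev. Lett. \textbf{104}, 090602 (2010).

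\bibitem{horowitz} J. M. Horowitz and S. Vaikuntanathan, Nonequilibrium detailed fluctuation theorem for repeated discrete feedback, Phys. Rev. E \textbf{82}, 061120 (2010).

\bibitem{ito} S. Ito and T. Sagawa, Information thermodynamics on causal networks, Phys. Rev. Lett. \textbf{111}, 180603 (2013); arXiv:1306.2756.

\bibitem{hartich} D. Hartich, A. C. Barato, and U. Seifert, Stochastic thermodynamics of bipartite systems: Transfer entropy inequalities and a Maxwell's demon interpretation, J. Stat. Mech. (2014) P02016; arXiv:1402.0419.

\bibitem{hatano} T. Hatano and S.-i. Sasa, Steady-state thermodynamics of Langevin systems, Phys. Rev. Lett. \textbf{86}, 3463 (2001).

\bibitem{abreu} D. Abreu and U. Seifert, Thermodynamics of genuine nonequilibrium states under feedback control, Phys. Rev. Lett. \textbf{108}, 030601 (2012).

\bibitem{buscemi} F. Buscemi and V. Scarani, Fluctuation theorems from Bayesian retrodiction, Phys. Rev. E \textbf{103}, 052111 (2021).

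\bibitem{schreiber} T. Schreiber, Measuring information transfer, Phys. Rev. Lett. \textbf{85}, 461 (2000).

\bibitem{reich} E. Reich, Waiting times when queues are in tandem, Ann. Math. Stat. \textbf{28}, 768 (1957).

\bibitem{burke} P. J. Burke, The output of a queuing system, Oper. Res. \textbf{4}, 699 (1956).

\bibitem{liu} J. S. Liu, W. H. Wong, and A. Kong, Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes, Biometrika \textbf{81}, 27 (1994).

\end{thebibliography}

\section*{End Matter}

\emph{Proof of the Bound.---}
We verify Eq.~\eqref{eq:two}, assuming (i)--(iv) and $\Delta I<\infty$. As in the general definition of mutual information, $p(\act|h,c)/p(\act|c)$ and $p(\x|c)/\rho(\x)$ denote Radon--Nikodym derivatives. They exist and have integrable logarithms because $\Delta I$ and $I[\x;c]$ are finite. Since $S[\x]$ is finite, $\ln p(\x|c)$ is integrable too. Neither $K$ nor the law of the action needs a density, so jumps and deterministic updates are included.

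The logarithms of the first two factors in Eq.~\eqref{eq:W} have means $-\Delta I$ and $\Delta S_p$, by definition. The logarithm of the third has mean zero, by (iii). Hence $\langle\ln W\rangle=\Delta S_p-\Delta I$.

By (i) and (ii), the law of a step given $c$ is
\begin{equation}\label{eq:law}
p(\x|c)\,\de\x\;K(\de\z|\x)\;p(\de h|\x,\z,c)\;p(\de\act|h,c).
\end{equation}
Multiplying by $W$ replaces $p(\x|c)$ by $\rho(\x)$ and $p(\de\act|h,c)$ by $p(\de\act|c)$. The history $h$ then integrates out, leaving
\begin{equation}\label{eq:integral}
\begin{aligned}
\langle W|c\rangle
&\leq\int\! p(\de\act|c)\!\iint\frac{\rho(\x)\,\de\x\,K(\de\z|\x)}{\rho_p(\z)}\,p(\z+\act|c,\act)\\
&\leq\int\! p(\de\act|c)\int\!\de\z\;p(\z+\act|c,\act)=1,
\end{aligned}
\end{equation}
where $p(\cdot|c,\act)$ is the conditional density of $\x'$. The second line uses that $\rho(\x)\,\de\x\,K(\de\z|\x)$ has $\z$-marginal $\rho_p(\z)\,\de\z$, and that a translated density integrates to one. The two inequality signs only add back the sets on which a cancelled denominator vanishes. Averaging over $c$ gives $\langle W\rangle\leq1$, and therefore
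\begin{equation}
\Delta S_p-\Delta I=\langle\ln W\rangle\leq\langle W\rangle-1\leq0 .
\end{equation}
This proves Eq.~\eqref{eq:bound}, and with it Eq.~\eqref{eq:rate}.

\emph{Proof of Attainment.---}
The kernel $K$ carries $\rho$ to $\rho_p$, and $R$ carries it back. The steady state of the time-reversal protocol is thus the Markov chain
\begin{equation}
\cdots\xrightarrow{R}\x_t\xrightarrow{K}\z_t\xrightarrow{R}\x_{t+\de t}\xrightarrow{K}\z_{t+\de t}\xrightarrow{R}\cdots .
\end{equation}
By the definition of $R$, each $\x$ has the same joint law with the $\z$ on its left as with the $\z$ on its right. A Markov chain read backward is still Markov, and its law is determined by the laws of its adjacent pairs. Reflection about $\x'=\x_{t+\de t}$ therefore preserves the law of the chain.

This reflection exchanges the future passive updates $\z_s-\x_s$, for $s>t$, with the negated actions $\z_s-\x_{s+\de t}$, for $s\leq t$. The former are independent draws from $q$, independent of $\x'$. So the latter are too.

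In particular $p(\de\act|c)=p(\de\act)$, while $p(\de\act|h,c)=p(\de\act|\z)$ by construction. Since $\z=\x'-\act$ with $\x'$ independent of $\act$,
\begin{equation}
\begin{aligned}
\Delta I&=I[\act;\z]=S[\z]-S[\z|\act]\\
&=S[\z]-S[\x']=\Delta S_p ,
\end{aligned}
\end{equation}
which is Eq.~\eqref{eq:equality}. Here $I[\x;c]=0$, so the protocol satisfies (i)--(iv). By Eq.~\eqref{eq:bound}, no controller that satisfies them maintains $\rho$ with less information.

\end{document}
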